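\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[sort&compress,square,numbers]{natbib}
\usepackage[scale={0.74,0.78}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\tfcal}{\widetilde{\mathcal{F}}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\mcal}{\mathcal{M}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\rad}{\mathfrak{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\codim}{codim}
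\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\begin{document}

\title{Two-sided Local Rademacher Complexity Bounds\\ based on Sections of Finite Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the eigenvalue formula for the local Rademacher complexity of a kernel class to every convex class. We show that the local complexity at radius $r$, taken at the worst center, equals $\min_k[\tau_k+\sqrt{rk/n}]$ up to absolute constants. Here $\tau_k$ is the smallest global complexity that the difference class can have after $k$ linear constraints are imposed. The empirical version holds for all samples and radii without any boundedness assumption, and the population version holds for bounded classes above the critical radius. It follows that, up to absolute constants, passing to the difference class costs nothing, and critical radii are subadditive under sums and decrease under conditional expectations. We also prove that the empirical critical radius of a convex class has exponential tails, within constant factors of its median, under every distribution.
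\end{abstract}

\section{Introduction}
The accuracy of a prediction rule learned from $n$ examples depends on how well the hypothesis class can fit noise near its best element. Local Rademacher complexities measure this ability, and their fixed points, called critical radii, yield fast learning rates~\citep{bbm,koltchinskii}. To use this theory one has to estimate the local complexity of the class at hand. There are two standard ways to do so.

The first uses covering numbers~\citep{mendelson02}. \citet[Theorem 2]{ldb} gave it a general form. For a class $\fcal$ bounded by $b$, with difference class $\tfcal=\fcal-\fcal$, they stated the inequality
\begin{equation}\label{eq:ldb}
\ebb R_n\{f\in\fcal:Pf^2\le r\}\le\inf_{\epsilon>0}\Big[2\ebb R_n\{f\in\tfcal:P_nf^2\le\epsilon^2\}+\frac{8bH_\epsilon}{n}+\sqrt{\frac{2rH_\epsilon}{n}}\Big],
\end{equation}
where $H_\epsilon$ is the uniform $L_2$ entropy of $\fcal$ at scale $\epsilon/2$. Such bounds apply widely, but they are one-sided. The second way is available for the unit ball of a reproducing kernel Hilbert space. If the kernel is bounded and has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then \citet{mendelson03} showed that, for $r$ and $\lambda_1$ not below $1/n$, the local complexity is of the exact order
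\begin{equation}\label{eq:kernel}
\Big(\frac1n\sum_j\min(r,\lambda_j)\Big)^{1/2}\asymp\min_{k\ge0}\Big[\Big(\frac1n\sum_{j>k}\lambda_j\Big)^{1/2}+\sqrt{\frac{rk}{n}}\Big].
\end{equation}
There are similar results for multiple kernel learning~\citep{kloft}. Lei et al.\ remarked that no extension of these eigenvalue bounds to general classes was known.

The two formulas have the same shape. Each adds $\sqrt{rk/n}$ to the complexity of a small part of the difference class. In Eq.~\eqref{eq:ldb} that part is a ball and $k$ is an entropy, while in Eq.~\eqref{eq:kernel} it is a section and $k$ is its codimension. This suggests a question. \emph{Can the ball in Eq.~\eqref{eq:ldb} be replaced by a section of $\tfcal$, and the entropy by its codimension, and does the inequality then become an equivalence?}

We answer both parts affirmatively for every convex class, with absolute constants. The complexity of a section involves no constraint on the $L_2$ norm, so the usual rules for global complexities carry over to local ones. This is not visible from the definitions, because a sum of large functions can be small, and so can the conditional expectation of a large function. The formula also shows that the empirical critical radius concentrates without boundedness, moment or small-ball assumptions.

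The closest earlier work concerns Gaussian processes. \citet{bkp} bounded the modulus of continuity on a convex hull by projecting onto a finite-dimensional space, and \citet{wei} obtained two-sided estimates of local Gaussian widths of regular ellipses through Kolmogorov widths. Finite-dimensional approximation of Gaussian measures was related to entropy and widths in \citep{lilinde,creutzig}; see \citep{pathak,mourtada} for recent work on local Gaussian widths of convex sets. For a Gaussian process on a \emph{symmetric} convex set, a suitable section is provided at once by the low $M^*$ estimate~\citep{ptj}, and we claim no novelty for that case. The Rademacher version of this estimate, due to \citet{carlpajor}, contains a logarithmic factor which cannot be removed. We avoid that factor by making the section small in a norm adapted to the class instead of the Euclidean norm, and we also dispense with symmetry.

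Section~\ref{sec:statement} fixes the notation. Section~\ref{sec:bounds} states the two-sided bound and applies it to several constructions of classes, and Section~\ref{sec:application} turns to generalization analysis. The proofs are collected in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} concludes. The known results that we use are stated in the appendix.

\section{Statement of the problem}\label{sec:statement}
Throughout, $C\ge1$ denotes an absolute constant which may differ between occurrences, and $A\asymp B$ means $A/C\le B\le CA$. The Euclidean norm is $|\cdot|$. For $t\in\rbb^n$ and a set $I$ of indices, $t_I$ is the vector obtained by setting the coordinates outside $I$ to zero.

Let $X_1,\ldots,X_n$ be drawn independently from $P$, let $P_n$ be their empirical measure, and let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs. For a nonempty class $\fcal$ of real functions we write
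\[
R_nf=\frac1n\sum_{i=1}^n\sigma_if(X_i),\qquad R_n\fcal=\sup_{f\in\fcal}R_nf,\qquad\tfcal=\{f-g:f,g\in\fcal\}.
\]
The symbol $\ebb_\sigma$ denotes expectation over the signs only. When the sample is random we take the measurability of suprema for granted. It is automatic for classes contained in the span of countably many measurable functions.

\begin{definition}[Local complexities]
The empirical and population local Rademacher complexities of $\fcal$, at the worst center, are
\begin{align*}
\hat\psi_\fcal(r)&=\sup_{f_0\in\fcal}\ebb_\sigma R_n\{f-f_0:f\in\fcal,\ P_n(f-f_0)^2\le r\},\\
\psi_\fcal(r)&=\sup_{f_0\in\fcal}\ebb R_n\{f-f_0:f\in\fcal,\ P(f-f_0)^2\le r\}.
\end{align*}
The critical radii are $\hat r^*(\fcal)=\inf\{r>0:\hat\psi_\fcal(r)\le r\}$ and $r^*(\fcal)=\inf\{r>0:\psi_\fcal(r)\le r\}$.
\end{definition}

The center $f_0$ plays the role of the unknown best hypothesis. If $\fcal$ is convex, both functions are sub-root: they are nondecreasing, and $\psi_\fcal(\gamma^2r)\le\gamma\psi_\fcal(r)$ for $\gamma\ge1$. If $\fcal$ is also symmetric, the worst center is $0$. Indeed, if $\mcal$ is the intersection of $\fcal$ with a ball, then $(\mcal-\mcal)/2$ has the same complexity as $\mcal$, and it lies in $\fcal$ and in the ball of the same radius about $0$. In particular, for every convex $\fcal$,
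\[
\psi_\fcal(r)\le\psi_{\tfcal}(r)=\ebb R_n\{f\in\tfcal:Pf^2\le r\},
\]
and likewise for $\hat\psi$.

\begin{definition}[Tail complexities]
A mixture is a finitely supported probability measure on $\fcal$. For an arbitrary map $\Phi:\fcal\to\rbb^k$, let
\[
\fcal^\Phi=\Big\{\int f\dif\mu(f)-\int f\dif\nu(f):\ \mu,\nu\text{ are mixtures and }\int\Phi\dif\mu=\int\Phi\dif\nu\Big\}.
\]
For integers $k\ge0$, the tail complexities of $\fcal$ are
\[
\hat\tau_k(\fcal)=\inf_{\Phi:\fcal\to\rbb^k}\ebb_\sigma R_n\fcal^\Phi,\qquad\tau_k(\fcal)=\inf_{\Phi:\fcal\to\rbb^k}\ebb R_n\fcal^\Phi .
\]
\end{definition}

If $\fcal$ is convex and $\Phi$ ranges over affine maps, the classes $\fcal^\Phi$ are exactly the sections $\tfcal\cap E$, where $E$ is a subspace of codimension at most $k$ in the span of $\tfcal$. We shall see that affine maps suffice in our formula. Other maps are allowed because they are convenient in applications. For the unit ball of a kernel space, the first $k$ coordinates in the eigenbasis give $\tau_k\le2(n^{-1}\sum_{j>k}\lambda_j)^{1/2}$. Our problem is to show that $\tau_k$ can replace this eigenvalue tail for every convex class.

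\section{Estimating local Rademacher complexities by sections}\label{sec:bounds}
We first give an upper bound in which a codimension takes the place of the entropy. We then show that it can be reversed, and derive rules for classes built from simpler ones.

\subsection{Two-sided complexity bounds}
The proof of Eq.~\eqref{eq:ldb} approximates every function by an element of a finite cover. We instead approximate the \emph{process} $f\mapsto R_nf$ by an element of a fixed $k$-dimensional space. On such a space a supremum is determined, up to a factor of two, by $7^k$ test points, however large the covering numbers of $\fcal$ are.

\begin{lemma}\label{lem:upper}
Let $\fcal$ be convex, $r>0$ and $k\ge0$. For every sample,
\[
\hat\psi_{\tfcal}(r)\le3\hat\tau_k(\fcal)+4\sqrt{\frac{rk}{n}}.
\]
If $\|f\|_\infty\le b$ for all $f\in\fcal$, then also
\[
\psi_{\tfcal}(r)\le3\tau_k(\fcal)+\frac{3bk}{n}+4\sqrt{\frac{rk}{n}}.
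\]
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\fcal$ be a convex class and $r>0$.
\begin{enumerate}[(a)]
\item For every sample there is a subspace $E$ of the span of $\tfcal$ such that
\begin{equation}\label{eq:section}
\codim E\le\frac{Cn\hat\psi_\fcal(r)^2}{r},\qquad\ebb_\sigma R_n(\tfcal\cap E)\le C\hat\psi_\fcal(r).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\hat\psi_\fcal(r)\asymp\hat\psi_{\tfcal}(r)\asymp\min_{k\ge0}\Big[\hat\tau_k(\fcal)+\sqrt{\frac{rk}{n}}\Big].
\end{equation}
\item If $\|f\|_\infty\le b$ for all $f\in\fcal$ and $b\psi_\fcal(r)\le r$, then Eqs.~\eqref{eq:section} and \eqref{eq:main} hold with $\psi,\tau_k,\ebb$ in place of $\hat\psi,\hat\tau_k,\ebb_\sigma$, and with a deterministic subspace $E$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first equivalence in Eq.~\eqref{eq:main} says that the expected modulus of continuity of the Rademacher process on a convex set is already attained, up to a constant, at one center chosen before the signs are drawn. Thus the use of the difference class, as in Eq.~\eqref{eq:ldb}, loses nothing for convex classes.
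\end{remark}

\begin{remark}
For a symmetric class it would suffice to find a section of $L_2(P_n)$ radius $O(\sqrt r)$. With $d=n\hat\psi_\fcal(r)^2/r$, the estimate of \citet{carlpajor} provides one of codimension $O(d\log(e+n/d))$. Codimension $O(d)$ cannot be reached in this way. Take distinct sample points, an integer $d$ with $1\ll d\ll n$, the class $\{f:\sum_i|f(X_i)|\le\sqrt d\}$ and $r=1/n$. Then $\hat\psi_\fcal(r)=\sqrt{rd/n}$, but by \citep{garnaev} every section of codimension $O(d)$ has radius at least of order $\sqrt{r\min(d,\log(n/d))}$.
\end{remark}

\begin{remark}
Part (b) is false without a restriction on $r$. Let $P$ spread the mass $1/(2n)$ evenly over $n$ rare atoms, and the rest evenly over $n$ common atoms. Put $\delta=n^{-3/4}$ and $r=\delta^2$. Let $\fcal$ consist of the functions $f_v$, $v\in[-1,1]^n$, equal to $v_j$ at the $j$-th rare atom and to $\delta v_j$ at the $j$-th common atom. The constraint $Pf_v^2\le r$ forces $|v|\le\sqrt2n\delta$, so $\psi_\fcal(r)\le\sqrt{2n}\,\delta^2+1/(2n)\le2/n$. With probability at least $1/2$ no rare atom is sampled. In that case $\hat\psi_\fcal(r)$ is at least $\delta/n$ times the number of distinct atoms sampled, and hence $\ebb\hat\psi_\fcal(r)\ge\delta/4$. The first part of Lemma~\ref{lem:upper} now gives $\tau_k(\fcal)+\sqrt{rk/n}\ge n^{-3/4}/16$ for every $k$.
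\end{remark}

\subsection{Some consequences}
For the population quantities we normalize $b=1$ in this subsection. Other values follow by scaling.

\begin{corollary}\label{cor:radius}
For every convex class and every sample, $\hat r^*(\fcal)\asymp\min_k[\hat\tau_k(\fcal)+k/n]$. If the class is bounded by $1$, then also $r^*(\fcal)\asymp\min_k[\tau_k(\fcal)+k/n]$.
\end{corollary}

\begin{remark}
For kernel classes, an upper bound of this form with the eigenvalues of the Gram matrix is due to \citet[Corollary 6.7]{bbm}. Corollary~\ref{cor:radius} extends it to all convex classes and supplies the matching lower bound.
\end{remark}

\begin{corollary}[Sums and multipliers]\label{cor:sum}
Let $\fcal_1,\ldots,\fcal_q$ be convex classes, let $g_1,\ldots,g_q$ be functions with $\|g_j\|_\infty\le1$, and let $\gcal$ be a convex subset of $g_1\fcal_1+\cdots+g_q\fcal_q$. For every sample and every $r>0$,
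\[
\hat\psi_\gcal(r)\le C\sum_{j=1}^q\hat\psi_{\fcal_j}(r),\qquad\hat r^*(\gcal)\le C\sum_{j=1}^q\hat r^*(\fcal_j).
\]
If $\gcal$ and all the $\fcal_j$ are bounded by $1$, then $r^*(\gcal)\le C\sum_jr^*(\fcal_j)$. The constant does not depend on $q$.
\end{corollary}

\begin{remark}
No independence or incoherence between the summands is required. The usual argument for statements of this kind converts complexities into covering numbers and back, which in general costs logarithmic factors.

The supremum over centers is essential, even for $q=1$. Identify functions with their values on the sample, and consider the convex class $\fcal=\{\lambda(1,v/n):\lambda\in[0,1],\ v\in[-1,1]^{n-1}\}$. For $r=n^{-2}$, its empirical local complexity at the center $0$ is at most $2n^{-3/2}$. After multiplication by $g=(0,1,\ldots,1)$, the same quantity is $(n-1)/n^2$, which is larger by a factor of order $\sqrt n$.
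\end{remark}

\begin{corollary}[Conditioning and change of measure]\label{cor:processing}
Let $\fcal$ be convex and bounded by $1$. Write $r^*_{P,n}$ to indicate the distribution and the sample size.
\begin{enumerate}[(a)]
\item Let $X\sim P$ and $Z\sim Q$ be jointly distributed, and define $\Pi f(z)=\ebb[f(X)\mid Z=z]$ through a regular conditional distribution. Then $r^*_{Q,n}(\Pi\fcal)\le Cr^*_{P,n}(\fcal)$.
\item If $Q$ is a probability measure with $Q\le\omega P$ for an integer $\omega$, then $r^*_{Q,n}(\fcal)\le C\omega\,r^*_{P,\omega n}(\fcal)$.
\end{enumerate}
\end{corollary}

\section{Applications to generalization analysis}\label{sec:application}
Suppose that the examples $(X_i,Y_i)$ are independent with distribution $P$. For a loss $\ell$, let $\ecal(h)=\ebb\ell(h(X),Y)$. Let $h^*$ minimize $\ecal$ over a hypothesis class $\hcal$, and let $\hat h_n$ minimize the empirical error over $\hcal$.

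\begin{theorem}\label{thm:erm}
Let $\hcal$ be convex and bounded by $1$, and let $\ell$ be $L$-Lipschitz in its first argument. Suppose that $P(h-h^*)^2\le B(\ecal(h)-\ecal(h^*))$ for all $h\in\hcal$. For $0<\delta<1$, with probability at least $1-\delta$,
\[
\ecal(\hat h_n)-\ecal(h^*)\le c\Big[\min_{k\ge0}\Big(\tau_k(\hcal)+\frac kn\Big)+\frac{\log(1/\delta)}{n}\Big],
\]
where $c$ depends only on $L$ and $B$. If $\hcal\subseteq g_1\hcal_1+\cdots+g_q\hcal_q$, where the convex classes $\hcal_j$ and the functions $g_j$ are bounded by $1$, then the minimum may be replaced by $\sum_jr^*(\hcal_j)$.
\end{theorem}

\begin{remark}
By Corollary~\ref{cor:radius}, no estimate of $\psi_\hcal$, by covering numbers or otherwise, leads to a fixed point of smaller order than this minimum. The last assertion covers additive and varying-coefficient models with arbitrarily dependent covariates. Each $r^*(\hcal_j)$ involves only the distribution of the covariates on which $\hcal_j$ depends.
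\end{remark}

Data-dependent bounds use the critical radius computed from the sample. The comparison of empirical and population radii in \citep[Section 4]{bbm} assumes a uniform bound on the class. The next theorem shows that the stability of the empirical radius itself needs only convexity. The functions need not even be integrable.

\begin{theorem}\label{thm:concentration}
Let $\fcal$ be any convex class and $P$ any distribution. Let $\bar r$ be a median of $\hat r^*(\fcal)$. For every $t>0$, with probability at least $1-6e^{-t}$,
\[
\frac{\bar r}{C}-\frac{Ct}{n}\le\hat r^*(\fcal)\le C\bar r+\frac{Ct}{n}.
\]
\end{theorem}

\section{Proofs}\label{sec:proof}
We treat two settings together. In the \emph{empirical setting} the sample is fixed, $\|f\|^2=P_nf^2$ and $\rad(\mcal)=\ebb_\sigma R_n\mcal$. In the \emph{population setting} $\fcal$ is bounded by $b$, $\|f\|^2=Pf^2$ and $\rad(\mcal)=\ebb R_n\mcal$. In both, $\rad$ is monotone, translation invariant and positively homogeneous, and $\rad(\mcal-\mcal)=2\rad(\mcal)$. We write $W$ for the span of $\tfcal$.

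We also use two elementary facts. By the volumetric argument, a subset of the unit ball of a seminorm on a $k$-dimensional space whose points are at mutual distance at least $\eta$ has at most $(1+2/\eta)^k$ elements. By H\"older's inequality, a random variable $S$ with $0<\ebb S^4<\infty$ satisfies
\begin{equation}\label{eq:moment}
\ebb|S|\ge(\ebb S^2)^{3/2}(\ebb S^4)^{-1/2}.
\end{equation}
For Gaussian and Rademacher sums, Eq.~\eqref{eq:moment} gives $\ebb|S|\ge\frac12(\ebb S^2)^{1/2}$.

\subsection{Proof of the upper bound}
\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $\Phi:\fcal\to\rbb^k$ with $\rad(\fcal^\Phi)<\infty$, and put $Z=R_n\fcal^\Phi$. Consider the vector space of finitely supported signed measures $\lambda$ on $\fcal$ of total mass zero. The set $\Delta$ of differences of mixtures is the unit ball of the norm $\frac12\|\lambda\|_1$ on this space. Write $f_\lambda=\int f\dif\lambda(f)$ and $\xi(\lambda)=R_nf_\lambda$. Let $V$ be the span of the $k$ functionals $\lambda\mapsto\int\Phi_j\dif\lambda$.

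The restriction of $\xi$ to the common kernel of $V$ has norm $Z$. By the Hahn--Banach theorem it has an extension of the same norm, and this extension differs from $\xi$ by an element of $V$. So for each realization there is $v_\xi\in V$ with $\sup_\Delta|\xi-v_\xi|\le Z$.

Let $\Delta_r=\{\lambda\in\Delta:\|f_\lambda\|^2\le r\}$, and put $p(v)=\sup_{\Delta_r}v$ for a linear functional $v$. Since $\Delta_r$ is symmetric, $p$ is a seminorm on the space where it is finite. We have $p(\xi)=R_n\{f\in\tfcal:\|f\|^2\le r\}$, which is finite in both settings. Hence $v_\xi$ belongs to $V_0=\{v\in V:p(v)<\infty\}$.

Take a $1/3$-net of $\{v\in V_0:p(v)=1\}$ with at most $7^k$ points. For each net point $v$ choose $\lambda\in\Delta_r$ with $v(\lambda)\ge5/6$, and let $\Gamma$ be the set of these $\lambda$. If $p$ vanishes on $V_0$, let $\Gamma=\{0\}$. The set $\Gamma$ is not random, and $p(v)\le2\max_\Gamma v$ for all $v\in V_0$. Therefore
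\[
p(\xi)\le Z+p(v_\xi)\le Z+2\max_\Gamma v_\xi\le3Z+2\max_{\lambda\in\Gamma}R_nf_\lambda .
\]
Take expectations and apply Lemma~\ref{lem:union}(a), with $\|f_\lambda\|_\infty\le2b$ in the population setting. Since $2\sqrt{2\log7}<4$ and $\frac43\log7<3$, taking the infimum over $\Phi$ completes the proof.
\end{proof}

\subsection{Proofs on the existence of an adapted seminorm}
For a convex class $\fcal$ and $r>0$, let $a=\hat\psi_\fcal(r)$ in the empirical setting and $a=\psi_\fcal(r)$ in the population setting. Put
\[
d=na^2/r,\qquad\text{so that}\qquad a=\sqrt{rd/n}.
\]
The main theorem rests on the following statement.

\begin{lemma}\label{lem:gauge}
Suppose that the $\|\cdot\|$-diameter of $\fcal$ exceeds $\sqrt r$. In the population setting suppose also that $ba\le2^{-14}r$. Then $d\ge1/16$, and there is a seminorm $N$ on $W$ with the following properties.
\begin{enumerate}[(i)]
\item $N(f)\le C\|f\|/\sqrt r$ for all $f\in W$.
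\item If $\mcal\subseteq\fcal$ and $\diam_N\mcal\le1$, then $\rad(\mcal)\le Ca$.
\item For each such $\mcal$ there is a subspace $E\subseteq W$ with $\codim E\le Cd$ such that $N\le1/16$ on $(\mcal-\mcal)\cap E$.
\end{enumerate}
\end{lemma}

All our sections come from the next lemma, a first-moment form of the small-ball argument of \citet{mendelson15}.

\begin{lemma}\label{lem:kernel}
Let $\zeta_1,\ldots,\zeta_m$ be independent symmetric random linear functionals on a vector space, and let $\lcal$ be a subset with $\ebb\sup_\lcal|\zeta_j|<\infty$ for all $j$. There is a subspace $E$ of codimension at most $m$ such that
\[
\sum_j\ebb|\zeta_j(f)|\le2\,\ebb\sup_{g\in\lcal}\sum_j\zeta_j(g)\qquad\text{for all }f\in\lcal\cap E.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_j$ be further independent signs. Symmetrization, Lemma~\ref{lem:contraction} and the symmetry of the $\zeta_j$ give
\[
\ebb\sup_{g\in\lcal}\sum_j\big(\ebb|\zeta_j(g)|-|\zeta_j(g)|\big)\le2\,\ebb\sup_{g\in\lcal}\sum_j\varepsilon_j|\zeta_j(g)|\le2\,\ebb\sup_{g\in\lcal}\sum_j\zeta_j(g).
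\]
Choose a realization for which the supremum on the left is at most its mean, and let $E$ be the common kernel of the realized functionals.
\end{proof}

In the population setting the $L_2(P)$ norm itself works. We split the sample into blocks, as in median-of-means arguments~\citep{lugosi}.

\begin{proof}[Proof of Lemma~\ref{lem:gauge} in the population setting]
By convexity there are $f,f_0\in\fcal$ such that $h=f-f_0$ satisfies $Ph^2=r$. Eq.~\eqref{eq:moment} gives
\[
a\ge\tfrac12\ebb|R_nh|\ge\frac{r}{2\sqrt{3nr+4b^2}}.
\]
If $nr\le4b^2$, this implies $ba\ge r/8$, contrary to the assumption. Hence $nr>4b^2$ and $a\ge\frac14\sqrt{r/n}$, which means $d\ge1/16$.

Take $N=\|\cdot\|/\sqrt r$. Then (i) and (ii) hold with $C=1$. For (iii), let $\lcal=\mcal-\mcal$ and $m=\lfloor2^{15}d\rfloor+1$. Since $r<4b^2$,
\[
m\le2^{16}d\le2^{-12}nr/b^2\le n .
\]
Choose disjoint sets of indices $I_1,\ldots,I_m$, each of size $l=\lfloor n/m\rfloor\ge n/(2m)\ge2^{11}b^2/r$. Put $\zeta_j(f)=n^{-1}\sum_{i\in I_j}\sigma_if(X_i)$. Lemmas~\ref{lem:kernel} and \ref{lem:contraction} give a subspace $E$ of codimension at most $m$ with $\sum_j\ebb|\zeta_j(f)|\le2\rad(\lcal)\le4a$ on $\lcal\cap E$.

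Suppose that $f\in\lcal$ has $s=\|f\|>\sqrt r/16$. Then $ls^2\ge4b^2$, so $\ebb(n\zeta_j(f))^4\le3l^2s^4+4b^2ls^2\le4l^2s^4$. By Eq.~\eqref{eq:moment},
\[
\sum_j\ebb|\zeta_j(f)|\ge\frac{ms\sqrt l}{2n}\ge s\sqrt{\frac{m}{8n}}>4\sqrt{\frac{rd}{n}}=4a .
\]
Thus $f\notin E$, which proves (iii).
\end{proof}

The empirical setting needs two more lemmas. Write $\beta(M)=\ebb\sup_{t\in M}\ip{\sigma}{t}$ for $M\subseteq\rbb^n$. The first lemma replaces the sign vector by a short random vector whose coordinates have controlled fourth moments. The use of a noise operator to regularize such a decomposition is familiar from the theory of $K$-convexity~\citep{pisier}.

\begin{lemma}\label{lem:dual}
Let $K\subseteq\rbb^n$ be convex, $\rho>0$ and $d\ge0$. Suppose that $\beta(\{t\in K-x:|t|\le\rho\})\le\rho\sqrt d$ for every $x\in K$, and put $\kappa=d+2$. There is a centered map $u:\{-1,1\}^n\to\rbb^n$ such that $\sum_i(\ebb u_i^4)^{1/2}\le\kappa$ and
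\begin{equation}\label{eq:dual}
\beta(M)\le2\rho\sqrt\kappa+2\,\ebb\sup_{t\in M}\ip{u(\sigma)}{t}\qquad\text{for every nonempty bounded }M\subseteq K.
\end{equation}
\end{lemma}

\begin{proof}
For $x\in K$ let $h_x(\sigma)=\sup\{\ip{\sigma}{t}:t\in K-x,\ |t|\le\rho\}\ge0$. If $t$ is a maximizer in the closure of this set, then replacing $\sigma_i$ by an independent copy $\sigma_i'$ lowers $h_x$ by at most $|\sigma_i-\sigma_i'||t_i|$. The Efron--Stein inequality therefore gives $\operatorname{Var}h_x\le2\rho^2$, and so $\ebb h_x^2\le\rho^2\kappa$.

Let $H$ be the Hilbert space of centered maps $z:\{-1,1\}^n\to\rbb^n$, with $\|z\|_H^2=\ebb|z|^2$. Let $t(\cdot)$ be any $K$-valued map, and put $x=\ebb t\in K$. Convexity gives $\ip{\sigma}{t-x}\le(1+|t-x|/\rho)h_x(\sigma)$. By the Cauchy--Schwarz inequality,
\[
\ebb\ip{\sigma}{t}-\rho\sqrt\kappa\le\sqrt\kappa\,\|t-\ebb t\|_H .
\]
The pairs $(t-\ebb t,\ \ebb\ip{\sigma}{t}-\rho\sqrt\kappa)$ thus form a convex subset of $H\times\rbb$ which is disjoint from the open convex cone $\{(z,s):s>\sqrt\kappa\|z\|_H\}$. Some linear functional is positive on the cone and nonpositive on this subset. After normalization it has the form $(z,s)\mapsto s-\ip{y}{z}_H$, where $y\in H$ and $\|y\|_H^2\le\kappa$. Hence
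\begin{equation}\label{eq:separation}
\ebb\ip{\sigma-y}{t}\le\rho\sqrt\kappa\qquad\text{for every $K$-valued map }t.
\end{equation}

Let $U$ be the noise operator of Lemma~\ref{lem:bonami}, acting on each coordinate of a vector-valued map, and put $u=Uy$. This map is centered, and $\sum_i(\ebb u_i^4)^{1/2}\le\sum_i\ebb y_i^2\le\kappa$. The operator $U$ is self-adjoint, it sends the identity map $\sigma$ to $\sigma/2$, and by convexity it preserves $K$-valued maps. Applying Eq.~\eqref{eq:separation} to $Ut$ gives $\ebb\ip{\sigma/2-u}{t}\le\rho\sqrt\kappa$. Eq.~\eqref{eq:dual} follows on letting $t(\sigma)\in M$ approach the supremum in $\beta(M)$.
\end{proof}

The second lemma constructs a norm which is large enough to control $u$, yet can be made small by few linear constraints. It hashes coordinates into blocks with random signs, as in \citep{charikar}. Repeating this with geometrically fewer blocks is an idea from sparse recovery~\citep{gilbert}. A weighted Gaussian term takes care of the coordinates that are too large to be hashed.

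\begin{lemma}\label{lem:sketch}
Let $\kappa\ge1$ and $0<\epsilon<1$, and let $u$ be a random vector in $\rbb^n$ with $\sum_i(\ebb u_i^4)^{1/2}\le\kappa$. There is a norm $N_0$ on $\rbb^n$, with dual norm $N_0^*$, such that:
\begin{enumerate}[(a)]
\item $N_0(t)\le5\epsilon^{-2}\sqrt\kappa\,|t|$ for all $t$;
\item $\ebb N_0^*(u)\le16\epsilon$;
\item for every nonempty bounded $\lcal\subseteq\rbb^n$ there is a subspace $E$ of codimension at most $6\kappa\epsilon^{-4}$ with
\[
N_0(t)\le12\beta(\lcal)+8\epsilon^2\sup_\lcal N_0\qquad\text{for all }t\in\lcal\cap E.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha_i=(\ebb u_i^4)^{1/2}$ and $w_i=\min(1,\alpha_i)$. Then $\ebb u_i^2\le\alpha_i$ and $\ebb|u|^2\le\kappa$. Choose an integer $J$ such that $m=2^J$ satisfies $\kappa\epsilon^{-4}\le m<2\kappa\epsilon^{-4}$. For $0\le s\le J$, let $\mathcal P_s$ be a partition of $\{1,\ldots,n\}$ into $m_s=2^{-s}m$ possibly empty blocks, to be chosen below. Define
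\[
N_0(t)=\sum_{s=0}^J2^{-s}\sum_{I\in\mathcal P_s}|t_I|+\sqrt m\Big(\sum_iw_it_i^2\Big)^{1/2}.
\]
This is a norm. Since $\sum_{I\in\mathcal P_s}|t_I|\le\sqrt m|t|$, we have $N_0(t)\le3\sqrt m|t|$, which gives (a).

\smallskip
\emph{Proof of (b).} For every vector $v$ and every $s$, with the convention $0/0=0$,
\begin{equation}\label{eq:dualnorm}
N_0^*(v)\le2^s\max_{I\in\mathcal P_s}|v_I|,\qquad N_0^*(v)^2\le\frac1m\sum_i\frac{v_i^2}{w_i}.
\end{equation}
Choose the partitions at random, independently of $u$, by assigning each index at each level to an independent uniform block. It suffices to prove (b) on average over this choice.

Put $A_0=\{1,\ldots,n\}$. Given $A_s$, let $I_s(i)$ be the block of $\mathcal P_s$ containing $i$, and define
\[
Q_s=|u_{A_s}|^2,\qquad A_{s+1}=\Big\{i\in A_s:\sum_{j\in A_s\cap I_s(i),\,j\ne i}u_j^2>\frac{32Q_s}{m_s}\Big\}.
\]
Conditionally on $u$ and the earlier partitions, the sum in this definition has mean at most $Q_s/m_s$. By Markov's inequality, each index of $A_s$ belongs to $A_{s+1}$ with conditional probability at most $1/32$. Consequently,
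\begin{equation}\label{eq:survive}
\Pr\{i\in A_s\mid u\}\le32^{-s},\qquad\ebb Q_s\le32^{-s}\kappa .
\end{equation}
Also $A_{J+1}=\emptyset$, because $m_J=1$. For $0\le s\le J$ let
\[
B_s=\{i\in A_s\setminus A_{s+1}:|u_i|\le\epsilon4^{-s}\},
\]
and let $B_*$ consist of all remaining indices. Then $u=\sum_su_{B_s}+u_{B_*}$.

If a block $I\in\mathcal P_s$ contains an index $i\in B_s$, then separating $i$ from the other indices of the block shows that $|u_{B_s\cap I}|^2\le\epsilon^216^{-s}+32Q_s/m_s$. By Eqs.~\eqref{eq:dualnorm} and \eqref{eq:survive},
\[
\ebb N_0^*(u_{B_s})\le2^s\Big(\epsilon4^{-s}+\sqrt{32\cdot16^{-s}\kappa/m}\Big)\le7\epsilon2^{-s}.
\]

If $i\in B_*$, there is an $s$ with $i\in A_s$ and $|u_i|>\epsilon4^{-s}$. Hence
\[
\Pr\{i\in B_*\mid u\}\le\sum_{s\ge0}32^{-s}\,\frac{16^su_i^2}{\epsilon^2}=\frac{2u_i^2}{\epsilon^2}.
\]
It follows that $\ebb[u_i^2\mathbf 1\{i\in B_*\}]\le\min(\alpha_i,2\alpha_i^2/\epsilon^2)\le2\alpha_iw_i/\epsilon^2$. The second bound in Eq.~\eqref{eq:dualnorm} now gives $\ebb N_0^*(u_{B_*})^2\le2\kappa/(m\epsilon^2)\le2\epsilon^2$. Altogether $\ebb N_0^*(u)\le(14+\sqrt2)\epsilon$. We fix partitions for which (b) holds.

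\smallskip
\emph{Proof of (c).} Take independent signs $\sigma_i^{(s)}$ and independent standard Gaussian variables $g_{ji}$. Consider the functionals
\[
t\mapsto2^{-s}\sum_{i\in I}\sigma_i^{(s)}t_i\quad(0\le s\le J,\ I\in\mathcal P_s),\qquad
t\mapsto m^{-1/2}\sum_ig_{ji}\sqrt{w_i}\,t_i\quad(1\le j\le m).
\]
They are independent and symmetric, and there are fewer than $3m$ of them. Their standard deviations at $t$ add up to $N_0(t)$, so their first absolute moments add up to at least $N_0(t)/2$. Their sum is
\[
\sum_s2^{-s}\ip{\sigma^{(s)}}{t}+\sum_ig_i\sqrt{w_i}\,t_i,
\]
where the $g_i=m^{-1/2}\sum_jg_{ji}$ are independent standard Gaussian variables.

The expected supremum of the first term over $\lcal$ is at most $2\beta(\lcal)$. Split the second term according to whether $w_ig_i^2\le1$. The coefficients $g_i\sqrt{w_i}\mathbf 1\{w_ig_i^2\le1\}$ are independent, symmetric and bounded by $1$, so they contribute at most $\beta(\lcal)$ by Lemma~\ref{lem:contraction}. By the Cauchy--Schwarz inequality, the other coefficients contribute at most
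\[
\Big(\sum_i\ebb\big[g_i^2\mathbf 1\{w_ig_i^2>1\}\big]\Big)^{1/2}\frac{\sup_\lcal N_0}{\sqrt m}
\le\Big(\frac{3\sum_iw_i}{m}\Big)^{1/2}\sup_\lcal N_0\le2\epsilon^2\sup_\lcal N_0 .
\]
Lemma~\ref{lem:kernel} gives a subspace $E$ with $N_0/2\le2(3\beta(\lcal)+2\epsilon^2\sup_\lcal N_0)$ on $\lcal\cap E$. This is (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauge} in the empirical setting]
As before, some difference $h=f-f_0$ has $P_nh^2=r$. Hence $a\ge\frac12\ebb_\sigma|R_nh|\ge\frac14\sqrt{r/n}$, and $d\ge1/16$.

Let $e(f)=(f(X_1),\ldots,f(X_n))$, so that $\beta(e(\mcal))=n\rad(\mcal)$. The set $K=e(\fcal)$ satisfies the hypothesis of Lemma~\ref{lem:dual} with $\rho=\sqrt{nr}$, and $\kappa=d+2\le33d$. Apply Lemma~\ref{lem:sketch} to the resulting vector $u$, with $\epsilon=2^{-14}$. Put
\[
\theta=\rho\sqrt\kappa/\epsilon,\qquad N(f)=N_0(e(f))/\theta .
\]
Property (i) follows from Lemma~\ref{lem:sketch}(a).

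Let $\mcal\subseteq\fcal$ have $\diam_N\mcal\le1$. Since $u$ is centered, we may subtract a fixed point of $e(\mcal)$ in the last term of Eq.~\eqref{eq:dual}. This gives
\[
n\rad(\mcal)\le2\rho\sqrt\kappa+2\theta\,\ebb N_0^*(u)\le34\epsilon\theta=34\rho\sqrt\kappa\le34\sqrt{33}\,na,
\]
which is (ii). Finally, apply Lemma~\ref{lem:sketch}(c) to $\lcal=e(\mcal-\mcal)$. Here $\beta(\lcal)\le68\epsilon\theta$ and $\sup_\lcal N_0\le\theta$, so $N_0\le824\epsilon\theta\le\theta/16$ on the section. The preimage of that subspace in $W$ satisfies (iii).
\end{proof}

\subsection{Proof of the main theorem}
For a symmetric class, Lemma~\ref{lem:gauge} gives the section directly.

\begin{lemma}\label{lem:symmetric}
Under the assumptions of Lemma~\ref{lem:gauge}, if $\fcal=-\fcal$, there is a subspace $E\subseteq W$ with $\codim E\le Cd$ and $\rad(\fcal\cap E)\le Ca$.
\end{lemma}

\begin{proof}
Let $\mcal=\{f\in\fcal:N(f)\le1/2\}$, and take $E$ from property (iii). Since $\mcal\subseteq\mcal-\mcal$, we have $N\le1/16$ on $\mcal\cap E$. If some $f\in\fcal\cap E$ had $N(f)>1/2$, then $f/(2N(f))$ would be an element of $\mcal\cap E$ of seminorm $1/2$. Hence $\fcal\cap E\subseteq\mcal$, and property (ii) applies.
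\end{proof}

To pass to the difference class of a general convex class, we use a covering argument modeled on Ruzsa's covering lemma from additive combinatorics~\citep{ruzsa}. The first step, from sections to covers, is of the kind used in \citep{litvak}.

\begin{lemma}\label{lem:difference}
Under the assumptions of Lemma~\ref{lem:gauge}, $\rad\{f\in\tfcal:\|f\|^2\le r\}\le C_1a$, where $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Distances and diameters in this proof refer to $N$. We use only convexity, properties (i)--(iii), $d\ge1/16$ and, in the population setting, the bound $b$ with $ba\le r$. All of these pass to convex subsets of $\fcal$, with the same $N$, $a$ and $d$. By monotone convergence we may therefore assume that $\fcal$ has finite diameter.

\smallskip
\emph{Step 1: a doubling property.} Let $\mcal\subseteq\fcal$ have diameter at most $1$. We claim that $\mcal$ is covered by $D=33^m$ sets of diameter at most $1/2$, where $m\le Cd$ is the integer bound on the codimension in (iii). We may replace $\mcal$ by its convex hull. Put $\lcal=\mcal-\mcal$, take $E$ from (iii), and let $\pi:W\to W/E$ be the quotient map. The volumetric bound gives at most $D$ points $t_j\in\lcal$ such that the sets $\pi(t_j+\lcal/16)$ cover $\pi\lcal$. Every $t\in\lcal$ can thus be written as $t=t_j+t'/16+t''$, with $t'\in\lcal$ and $t''\in E\cap3\lcal$. Then $N(t-t_j)\le1/16+3/16=1/4$. Since a translate of $\mcal$ lies in $\lcal$, the claim follows.

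Now let $\mcal\subseteq\fcal$ have diameter at most $s$, where $s\ge1$. Shrinking $\mcal$ by the factor $1/s$ towards one of its points gives a subset of $\fcal$. Hence $\mcal$ is a union of at most $D$ sets of diameter at most $s/2$, and
\begin{equation}\label{eq:scale}
\rad(\mcal)\le Csa .
\end{equation}
By iteration, $\fcal$ is a finite union of sets of diameter at most $1/2$. So it has a finite maximal subset $\acal$ whose points are at mutual distance at least $1$. Each point of $\fcal$ is within distance $1$ of $\acal$, and each set of diameter at most $4$ contains at most $D^3$ points of $\acal$.

\smallskip
\emph{Step 2: an approximate center of symmetry.} For each of the $|\acal|^2$ pairs $(g,g')\in\acal^2$, the midpoint $(g+g')/2$ is within distance $1$ of a point of $\acal$. Some $f_0\in\acal$ serves at least $|\acal|$ pairs. For a fixed $g$, the corresponding points $g'$ lie within distance $2$ of $2f_0-g$, so there are at most $D^3$ of them. We obtain a set $\acal_0\subseteq\acal$ with $|\acal_0|\ge|\acal|/D^3$ such that each $g\in\acal_0$ has a partner $g^*\in\fcal$ with
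\begin{equation}\label{eq:partner}
N(g+g^*-2f_0)\le2 .
\end{equation}

\smallskip
\emph{Step 3: covering the short differences.} For $f\in\fcal$, let $\acal(f)$ be the set of points of $\acal$ within distance $1$ of $(f+g)/2$ for some $g\in\acal_0$. Each $g\in\acal_0$ contributes at least one point, and each point arises from at most $D^3$ elements $g$. Thus $|\acal(f)|\ge|\acal|/D^6$. Choose a maximal family $f_1,\ldots,f_q\in\fcal$ for which the sets $\acal(f_j)$ are disjoint. Then $q\le D^6$. Put
\[
\mcal_j=\{f\in\fcal:N(f-(f_j+2f_0)/3)\le3\}.
\]

Let $f,f'\in\fcal$ satisfy $N(f-f')\le3$. By maximality, $\acal(f)$ meets some $\acal(f_j)$. So there are $g,h\in\acal_0$ with $N(f+g-f_j-h)\le4$. Adding Eq.~\eqref{eq:partner} for $h$ gives
\[
N(f+g+h^*-f_j-2f_0)\le6 .
\]
The functions $(f+g+h^*)/3$ and $(f'+g+h^*)/3$ belong to $\fcal$ by convexity, and the last inequality shows that both lie in $\mcal_j$. Therefore $f-f'\in3(\mcal_j-\mcal_j)$.

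Since $\tfcal$ is convex and contains $0$, property (i) now shows that $\{f\in\tfcal:\|f\|^2\le r\}$ is the union of its intersections $\tcal_j$ with the sets $C(\mcal_j-\mcal_j)$, $1\le j\le q$. Eq.~\eqref{eq:scale} gives $\rad(\tcal_j)\le Ca$. Moreover $\log(2q)\le Cd$, because $d\ge1/16$. Lemma~\ref{lem:union}(b) completes the proof, since $\sqrt{rd/n}=a$ and, in the population setting, $bd/n=ba^2/r\le a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If the $\|\cdot\|$-diameter of $\fcal$ is at most $\sqrt r$, then $\rad(\tfcal)=2a$ and we take $E=W$. Otherwise Lemma~\ref{lem:difference} gives $\hat\psi_{\tfcal}(r)\le C_1a$, and Lemma~\ref{lem:symmetric} applied to $\tfcal$ gives Eq.~\eqref{eq:section}. For $k=\codim E$ we then have $\hat\tau_k(\fcal)+\sqrt{rk/n}\le Ca$. Together with Lemma~\ref{lem:upper} and $a\le\hat\psi_{\tfcal}(r)$, this proves Eq.~\eqref{eq:main}.

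(b) Put $\gamma=2^{15}C_1$ and $r'=\gamma^2r$. The sub-root property gives $\psi_\fcal(r')\le\gamma a$, and hence $b\psi_\fcal(r')\le r'/\gamma$. If the diameter of $\fcal$ is at most $\sqrt{r'}$, then $\rad(\tfcal)\le2\gamma a$ and we take $E=W$. Otherwise Lemma~\ref{lem:difference} applies at the radius $r'$. It yields
\[
\psi_{\tfcal}(r')\le C_1\gamma a,\qquad2b\psi_{\tfcal}(r')\le2C_1r'/\gamma=2^{-14}r'.
\]
So Lemma~\ref{lem:symmetric} applies at the radius $r'$ to the class $\tfcal$, which is bounded by $2b$. It gives a subspace $E$ with $\codim E\le Cd$ and $\rad(\tfcal\cap E)\le Ca$.

For $k=\codim E$, each of $\tau_k(\fcal)$, $\sqrt{rk/n}$ and $bk/n$ is at most $Ca$. This bounds the minimum in Eq.~\eqref{eq:main} by $Ca$, and Lemma~\ref{lem:upper} gives $\psi_{\tfcal}(r)\le Ca$. It remains to check that $a\le7[\tau_j(\fcal)+\sqrt{rj/n}]$ for every $j$. If $bj/n\le\sqrt{rj/n}$, this follows from Lemma~\ref{lem:upper}. Otherwise $\sqrt{rj/n}>r/b\ge a$.
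\end{proof}

\subsection{Proofs on the consequences}
\begin{proof}[Proof of Corollary~\ref{cor:radius}]
We treat $r^*$; the argument for $\hat r^*$ is the same. If $0<r<r^*(\fcal)$, then Lemma~\ref{lem:upper} gives, for every $k$,
\[
r<\psi_\fcal(r)\le3\tau_k(\fcal)+\frac{3k}{n}+4\sqrt{\frac{rk}{n}}\le3\tau_k(\fcal)+\frac{11k}{n}+\frac r2 .
\]
Hence $r^*(\fcal)\le6\tau_k(\fcal)+22k/n$. Conversely, if $\psi_\fcal(r)\le r$, then Theorem~\ref{thm:main} gives an integer $k\le Cnr$ with $\tau_k(\fcal)\le Cr$. Take the infimum over such $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
For every $h\in\gcal$ fix one representation $h=\sum_jg_j\iota_j(h)$ with $\iota_j(h)\in\fcal_j$. Given maps $\Phi_j:\fcal_j\to\rbb^{k_j}$, put $\Phi=(\Phi_j\circ\iota_j)_{j\le q}$. If two mixtures on $\gcal$ give the same mean to $\Phi$, then their images under $\iota_j$ give the same mean to $\Phi_j$. Hence $\gcal^\Phi\subseteq\sum_jg_j\fcal_j^{\Phi_j}$. By Lemma~\ref{lem:contraction},
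\begin{equation}\label{eq:sum}
\hat\tau_{k_1+\cdots+k_q}(\gcal)\le\sum_j\hat\tau_{k_j}(\fcal_j),\qquad\tau_{k_1+\cdots+k_q}(\gcal)\le\sum_j\tau_{k_j}(\fcal_j).
\end{equation}
Both $\sqrt{rk/n}$ and $k/n$ are subadditive in $k$. The assertions therefore follow from Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:radius}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:processing}]
(a) Choose $\iota:\Pi\fcal\to\fcal$ with $\Pi\iota(h)=h$. For every $\Phi:\fcal\to\rbb^k$ we have $(\Pi\fcal)^{\Phi\circ\iota}\subseteq\Pi(\fcal^\Phi)$. Let $(X_i,Z_i)$ be independent copies of $(X,Z)$. Jensen's inequality, conditionally on the $Z_i$ and the signs, gives
\[
\ebb\sup_{f\in\fcal^\Phi}\sum_i\sigma_i\Pi f(Z_i)\le\ebb\sup_{f\in\fcal^\Phi}\sum_i\sigma_if(X_i).
\]
Thus $\tau_k(\Pi\fcal)\le\tau_k(\fcal)$, and Corollary~\ref{cor:radius} applies.

(b) Write $P=\omega^{-1}Q+(1-\omega^{-1})Q'$ for a probability measure $Q'$. Among $\omega n$ draws from $P$, the number coming from $Q$ is binomial with integer mean $n$, so it is at least $n$ with probability at least $1/2$. Deleting the other terms does not increase the expected supremum, by Lemma~\ref{lem:contraction}. Hence $n\tau_k^{Q,n}(\fcal)\le2\omega n\,\tau_k^{P,\omega n}(\fcal)$, where the superscripts indicate the distribution and the sample size. It follows that
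\[
\tau_k^{Q,n}(\fcal)+\frac kn\le2\omega\Big[\tau_k^{P,\omega n}(\fcal)+\frac{k}{\omega n}\Big],
\]
and Corollary~\ref{cor:radius} applies again.
\end{proof}

\subsection{Proofs on generalization analysis}
\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Consider the excess losses $f_h(x,y)=\ell(h(x),y)-\ell(h^*(x),y)$, keeping one representative $h$ for each. They take values in $[-2L,2L]$. Put $T(f_h)=L^2P(h-h^*)^2$ and $B'=L^2B$, so that $\operatorname{Var}f_h\le T(f_h)\le B'Pf_h$. By Lemmas~\ref{lem:contraction} and \ref{lem:upper}, for every $k$,
\[
B'\,\ebb R_n\{f_h:T(f_h)\le r\}\le B'L\,\psi_\hcal(r/L^2)\le B'\Big[3L\tau_k(\hcal)+\frac{3Lk}{n}+4\sqrt{\frac{rk}{n}}\Big].
\]
The right-hand side is sub-root, with fixed point at most $c(\tau_k(\hcal)+k/n)$. (If it vanishes identically, add a positive constant and let that constant tend to zero.) Apply Lemma~\ref{lem:bbm} with the best $k$, and use $P_nf_{\hat h_n}\le0$. The last assertion follows from Eq.~\eqref{eq:sum} and Corollary~\ref{cor:radius}.
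\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concentration}]
We show that the critical radius is equivalent to a subadditive function of the sample, and then follow the standard argument for such functions~\citep{schechtman}. For a sample $x=(x_1,\ldots,x_n)$, let $\hat r(x)$ be the empirical critical radius and let $G(x)=\min_k[n\hat\tau_k(\fcal)+k]$. By Corollary~\ref{cor:radius}, $n\hat r(x)\asymp G(x)$.

Let $x,x',x''$ be samples, and put $I=\{i:x_i\notin\{x_i',x_i''\}\}$. We claim that
\begin{equation}\label{eq:subadditive}
G(x)\le G(x')+G(x'')+|I|.
\end{equation}
Given maps $\Phi'$ and $\Phi''$ into $\rbb^{k'}$ and $\rbb^{k''}$, define $\Phi(f)=(\Phi'(f),\Phi''(f),(f(x_i))_{i\in I})$. This map has $k'+k''+|I|$ coordinates. Every function in $\fcal^\Phi$ belongs to $\fcal^{\Phi'}\cap\fcal^{\Phi''}$ and vanishes at $x_i$ for $i\in I$. Split the remaining terms of the Rademacher sum on $x$ into those with $x_i=x_i'$ and the others, which have $x_i=x_i''$. Lemma~\ref{lem:contraction} gives
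\[
\ebb_\sigma\sup_{f\in\fcal^\Phi}\sum_i\sigma_if(x_i)\le\ebb_\sigma\sup_{f\in\fcal^{\Phi'}}\sum_i\sigma_if(x_i')+\ebb_\sigma\sup_{f\in\fcal^{\Phi''}}\sum_i\sigma_if(x_i''),
\]
which proves Eq.~\eqref{eq:subadditive}. Hence $\hat r(x)\le C_2(\hat r(x')+\hat r(x'')+|I|/n)$ for an absolute constant $C_2$.

Apply Lemma~\ref{lem:talagrand} to the set $\{\hat r\le v\}$ with $s=3t$. For every real $v$,
\[
\Pr\{\hat r>C_2(2v+3t/n)\}\,\Pr\{\hat r\le v\}^2\le2^{-3t}\le e^{-2t}.
\]
The choice $v=\bar r$ shows that $\hat r>C_2(2\bar r+3t/n)$ has probability at most $4e^{-2t}$. If instead $C_2(2v+3t/n)<\bar r$, the first factor is at least $1/2$, so $\Pr\{\hat r\le v\}\le\sqrt2e^{-t}$. Letting $v$ increase to $\bar r/(2C_2)-3t/(2n)$ gives the lower bound.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
For convex classes, the entropy in the bound of \citet{ldb} can be replaced by the codimension of a section, and the resulting estimate is exact up to absolute constants. The tail complexities $\tau_k$ thus play, for every convex class, the role that eigenvalue tails play for kernel classes. Because they are global complexities, they yield rules for sums, multipliers, conditioning and change of measure with no logarithmic loss, as well as a distribution-free concentration inequality for the empirical critical radius. We have not optimized the constants in the lower bound, which are large, and the proof does not provide an efficient algorithm for finding the section.

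\appendix
\numberwithin{theorem}{section}
\section{Lemmas}
The following results are known.

\begin{lemma}[Contraction~\citep{ledoux,blm}]\label{lem:contraction}
If $M\subseteq\rbb^n$ and $\phi_1,\ldots,\phi_n$ are $1$-Lipschitz, then
\[
\ebb\sup_{t\in M}\sum_i\sigma_i\phi_i(t_i)\le\ebb\sup_{t\in M}\sum_i\sigma_it_i .
\]
In particular, deleting terms, or multiplying them by numbers in $[-1,1]$, does not increase the expected supremum.
\end{lemma}

\begin{lemma}[Finite maxima and unions]\label{lem:union}
In either setting of Section~\ref{sec:proof}, let all functions below satisfy $\|f\|^2\le r$. In the population setting suppose that they are bounded by $b'$, and in the empirical setting put $b'=0$.
\begin{enumerate}[(a)]
\item A class $\tcal$ of at most $q$ functions satisfies $\rad(\tcal)\le\sqrt{2r\log q/n}+b'\log q/(3n)$.
\item Nonempty classes $\tcal_1,\ldots,\tcal_q$ satisfy
\[
\rad\Big(\bigcup_j\tcal_j\Big)\le2\max_j\rad(\tcal_j)+C\sqrt{\frac{r\log(2q)}{n}}+\frac{Cb'\log(2q)}{n}.
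\]
\end{enumerate}
\end{lemma}

Part (a) is the maximal inequality for sub-Gaussian and sub-gamma variables~\citep[Section 2.5]{blm}. Part (b) follows by a union bound and integration from the estimate
\[
\Pr\Big\{R_n\tcal_j>2\rad(\tcal_j)+\sqrt{8rt/n}+\frac{4b't}{3n}\Big\}\le e^{-t}.
\]
This estimate is a consequence of concentration for convex Lipschitz functions~\citep[Theorem 6.10]{blm} in the empirical setting, and of Bousquet's inequality~\citep{bousquet} in the population setting.

\begin{lemma}[Hypercontractivity~\citep{bonami}]\label{lem:bonami}
For $\phi:\{-1,1\}^n\to\rbb$, let $U\phi(\sigma)=\ebb[\phi(\sigma')\mid\sigma]$, where $\sigma'$ is obtained by resampling each coordinate of $\sigma$ independently with probability $1/2$. Then $(\ebb(U\phi)^4)^{1/2}\le\ebb\phi^2$.
\end{lemma}

\begin{lemma}[Control by two points~{\citep[Theorem 3.1.1]{talagrand}}]\label{lem:talagrand}
Let $X=(X_1,\ldots,X_n)$ have independent coordinates, and let $A$ be a nonempty measurable set. Put $d_A(x)=\min_{x',x''\in A}|\{i:x_i\notin\{x_i',x_i''\}\}|$. Then $\Pr\{d_A(X)\ge s\}\Pr\{X\in A\}^2\le2^{-s}$ for all $s\ge0$.
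\end{lemma}

\begin{lemma}[{\citep[Theorem 3.3]{bbm}}]\label{lem:bbm}
Let $\fcal$ be a class of functions with values in an interval of length $l$, and suppose that $\operatorname{Var}f\le T(f)\le BPf$ on $\fcal$. Let $\psi$ be a sub-root function with fixed point $r_0>0$ such that $\psi(r)\ge B\,\ebb R_n\{f\in\fcal:T(f)\le r\}$ for all $r\ge r_0$. For every $t>0$, with probability at least $1-e^{-t}$, all $f\in\fcal$ satisfy
\[
Pf\le2P_nf+\frac{1408\,r_0}{B}+\frac{t(11l+52B)}{n}.
\]
\end{lemma}

\begin{thebibliography}{28}

\bibitem[Bartlett et~al.(2005)]{bbm}
P.~Bartlett, O.~Bousquet, and S.~Mendelson.
Local Rademacher complexities.
\emph{Ann. Stat.}, 33(4):1497--1537, 2005.

\bibitem[Bonami(1970)]{bonami}
A.~Bonami.
\'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\emph{Ann. Inst. Fourier}, 20(2):335--402, 1970.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
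\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford Univ. Press, 2013.

\bibitem[Bousquet(2002)]{bousquet}
O.~Bousquet.
A Bennett concentration inequality and its application to suprema of empirical processes.
\emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

\bibitem[Bousquet et~al.(2002)]{bkp}
O.~Bousquet, V.~Koltchinskii, and D.~Panchenko.
Some local measures of complexity of convex hulls and generalization bounds.
In \emph{Proc. COLT}, 2002. arXiv:math/0405340.

\bibitem[Carl and Pajor(1988)]{carlpajor}
B.~Carl and A.~Pajor.
Gelfand numbers of operators with values in a Hilbert space.
\emph{Invent. Math.}, 94:479--504, 1988.

\bibitem[Charikar et~al.(2002)]{charikar}
M.~Charikar, K.~Chen, and M.~Farach-Colton.
Finding frequent items in data streams.
In \emph{Proc. ICALP}, 2002.

\bibitem[Creutzig(2002)]{creutzig}
J.~Creutzig.
Relations between classical, average, and probabilistic Kolmogorov widths.
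\emph{J. Complex.}, 18:287--303, 2002.

\bibitem[Garnaev and Gluskin(1984)]{garnaev}
A.~Garnaev and E.~Gluskin.
On widths of the Euclidean ball.
\emph{Dokl. Akad. Nauk SSSR}, 277:1048--1052, 1984.

\bibitem[Gilbert et~al.(2012)]{gilbert}
A.~Gilbert, Y.~Li, E.~Porat, and M.~Strauss.
Approximate sparse recovery: optimizing time and measurements.
\emph{SIAM J. Comput.}, 41(2):436--453, 2012.

\bibitem[Kloft and Blanchard(2012)]{kloft}
M.~Kloft and G.~Blanchard.
On the convergence rate of $\ell_p$-norm multiple kernel learning.
\emph{J. Mach. Learn. Res.}, 13:2465--2502, 2012.

\bibitem[Koltchinskii(2006)]{koltchinskii}
V.~Koltchinskii.
Local Rademacher complexities and oracle inequalities in risk minimization.
\emph{Ann. Stat.}, 34(6):2593--2656, 2006.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer-Verlag, Berlin, 1991.

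\bibitem[Lei et~al.(2015)]{ldb}
Y.~Lei, L.~Ding, and Y.~Bi.
Local Rademacher complexity bounds based on covering numbers.
arXiv:1510.01463, 2015.

\bibitem[Li and Linde(1999)]{lilinde}
W.~V. Li and W.~Linde.
Approximation, metric entropy and small ball estimates for Gaussian measures.
\emph{Ann. Probab.}, 27(3):1556--1578, 1999.

\bibitem[Litvak et~al.(2006)]{litvak}
A.~Litvak, V.~Milman, A.~Pajor, and N.~Tomczak-Jaegermann.
Entropy extension.
\emph{Funct. Anal. Appl.}, 40(4):298--303, 2006.

\bibitem[Lugosi and Mendelson(2020)]{lugosi}
G.~Lugosi and S.~Mendelson.
Risk minimization by median-of-means tournaments.
\emph{J. Eur. Math. Soc.}, 22(3):925--965, 2020.

\bibitem[Mendelson(2002)]{mendelson02}
S.~Mendelson.
Improving the sample complexity using global data.
\emph{IEEE Trans. Inf. Theory}, 48(7):1977--1991, 2002.

\bibitem[Mendelson(2003)]{mendelson03}
S.~Mendelson.
On the performance of kernel classes.
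\emph{J. Mach. Learn. Res.}, 4:759--771, 2003.

\bibitem[Mendelson(2015)]{mendelson15}
S.~Mendelson.
Learning without concentration.
\emph{J. ACM}, 62(3):Article 21, 2015.

\bibitem[Mourtada(2026)]{mourtada}
J.~Mourtada.
Quantitative characterization of Gaussian small ball probabilities.
arXiv:2611.17071, 2026.

\bibitem[Pajor and Tomczak-Jaegermann(1986)]{ptj}
A.~Pajor and N.~Tomczak-Jaegermann.
Subspaces of small codimension of finite-dimensional Banach spaces.
\emph{Proc. Amer. Math. Soc.}, 97(4):637--642, 1986.

\bibitem[Pathak and Zhivotovskiy(2026)]{pathak}
R.~Pathak and N.~Zhivotovskiy.
Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes.
arXiv:2603.02714, 2026.

\bibitem[Pisier(1989)]{pisier}
G.~Pisier.
\emph{The Volume of Convex Bodies and Banach Space Geometry}.
Cambridge Univ. Press, 1989.

\bibitem[Ruzsa(1999)]{ruzsa}
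I.~Z. Ruzsa.
An analog of Freiman's theorem in groups.
\emph{Ast\'erisque}, 258:323--326, 1999.

\bibitem[Schechtman(2003)]{schechtman}
G.~Schechtman.
Concentration, results and applications.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~2. North-Holland, 2003.

\bibitem[Talagrand(1995)]{talagrand}
M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

\bibitem[Wei et~al.(2018)]{wei}
Y.~Wei, B.~Fang, and M.~J. Wainwright.
From Gauss to Kolmogorov: localized measures of complexity for ellipses.
arXiv:1803.07763, 2018.

\end{thebibliography}

\end{document}
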